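\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Ds}{\mathcal{D}^\star}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Penalty Proof of Exact Subdifferential Readout\\
for Input Convex Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order cone input convex neural networks (SOC-ICNNs) define nonsmooth
convex objectives. Liu, Hu, and Peng showed that the subgradients of such a
network are exactly the slopes of its optimal dual multipliers, and built a
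convergent inference method on this fact. Their proof uses a conic lift,
linear-programming duality, Danskin's theorem, and support functions. We
replace these tools with a telescoping identity and one maximization. Given a
subgradient, penalize the dual objective by the squared error in the slope:
every maximizer is then dual optimal and has exactly the required slope. We
also reprove the optimality certificate and the convergence theorem for the
inference method. Global convergence reduces to one scalar recursion, which
gives an $O(1/k)$ rate with no added hypothesis.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An input convex neural network \citep{amos2017} represents a convex function
$f$, and a decision is extracted from it by optimization. With a continuously
differentiable convex term $\Phi:\R^{d_x}\to\R$ and a nonempty closed convex
set $\X\subseteq\R^{d_x}$, the task is
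\begin{equation}
\min_{x\in\X}F(x),\qquad F:=f+\Phi .
\label{eq:problem}
\end{equation}
At a kink of $f$, an optimality test needs all of $\partial f(x)$. For the
SOC-ICNN architecture of \citet{soc2026}, the central theorem of
\citet{dci2026} supplies this set. The network is a maximum of affine
functions indexed by dual multipliers, and $\partial f(x)$ consists of the
slopes of those that attain the maximum at $x$.

One inclusion is immediate, since an affine minorant that touches $f$ has a
subgradient as its slope. To see why the other needs an argument, write
\[
|x|=\max_{r\in\{-1,1\}}rx=\max_{r\in[-1,1]}rx .
\]
Both representations are exact, but only the second provides a multiplier for
every subgradient at the origin. The classical proofs handle this point
indirectly. They follow optimal multipliers along inputs tending to $x$,
compute directional derivatives, and then identify two convex sets by
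separation. This raises a question: \textit{Can the multiplier belonging to a
given subgradient be produced directly?}

It can, by maximizing the dual objective minus half the squared distance from
the multiplier's slope to the given subgradient. If $d$ is the remaining error
in the slope, expanding a square shows that the maximizer is dual optimal at
$x+d$. The subgradient inequality at this one point gives $\|d\|^2\le0$. The
idea comes from the resolvent argument of monotone operator theory
\citep{minty1962,moreau1965,brezis1973}, although no theorem of that theory is
used. Appendix~\ref{app:related} discusses this and other antecedents.

We prove all three theorems of \citet{dci2026} at full strength. The
contributions are as follows.

(1) We derive the exact subdifferential formula (their Theorem~4) from the
definition of a subgradient and the existence of a maximum on a compact set.
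No duality, separation, minimax, or envelope theorem enters this derivation.

(2) We obtain the optimality certificate (their Theorem~7) from the same
expansion of a square.

(3) We prove the convergence theorem (their Theorem~9) using one inequality
that holds for both kinds of step. This removes the closed-graph argument and
yields an explicit global rate. The local quadratic rate is the usual Newton
estimate, included for completeness.

\section{Problem Statement}
\label{sec:problem}

\paragraph{Network model.}
Write $\|\cdot\|$ for the Euclidean norm and $\|w\|_M^2=w^\top Mw$ for
$M\succ0$. Inequalities between vectors are coordinatewise, as are
$a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. Starting from $z_0=0$, an SOC-ICNN
computes
\[
a_\ell=W_\ell x+U_\ell z_{\ell-1}+b_\ell,\qquad z_\ell=a_\ell^+
\qquad(\ell=1,\dots,L),
\]
along with finitely many residuals $q_h=B_hx+e_h$ and $u_j=A_jx+o_j$. It
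returns
\begin{equation}
f(x)=c^\top z_L+v^\top x+b_0
+\sum_h\frac{\alpha_h}{2}\|q_h\|^2+\sum_j\lambda_j\|u_j\|.
\label{eq:model}
\end{equation}
The entries of $c$ and of every $U_\ell$ are nonnegative, $\alpha_h>0$, and
$\lambda_j\ge0$. Either sum may be empty. The dependence of
$a_\ell,z_\ell,q_h,u_j$ on $x$ is suppressed.

\paragraph{Convex-analytic background.}
A vector $g$ lies in $\partial f(x)$ if $f(x+d)\ge f(x)+g^\top d$ for all $d$.
For $x\in\X$, the normal cone $N_\X(x)$ consists of all $n$ with
$n^\top(z-x)\le0$ for every $z\in\X$. The tangent cone $T_\X(x)$ is the closure
of $\{t(z-x):t\ge0,\ z\in\X\}$. We quote two general facts from
\citet{rockafellar1970}, both also used by \citet{dci2026}.
\begin{itemize}
\item[(F1)] A convex function $\varphi:\R^{d_x}\to\R$ is continuous, each
$\partial\varphi(x)$ is nonempty, compact, and convex, and the one-sided
directional derivative is
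$\varphi'(x;d)=\max_{g\in\partial\varphi(x)}g^\top d$. The function is
differentiable at $x$ exactly when $\partial\varphi(x)$ has one element, which
is then the gradient (Corollary~10.1.1 and Theorems~23.4 and~25.1).
\item[(F2)] $T_\X(x)=\{d:n^\top d\le0\text{ for all }n\in N_\X(x)\}$
(Theorem~14.1).
\end{itemize}
Neither is needed to identify $\partial f(x)$. They serve only to draw
consequences and to analyze the algorithm.

\section{Exact First-Order Geometry from a Penalized Dual}
\label{sec:geometry}

We first compute the gap between the network and its dual objective, and then
construct a multiplier for each subgradient. The proofs are in
Appendix~\ref{app:geometry}.

\subsection{Dual representation}

We use the multipliers $\xi=(\nu,p,r)$ of \citet{dci2026}. The blocks
$\nu_\ell,p_h,r_j$ have the dimensions of $a_\ell,q_h,u_j$. Put
$\bar\nu_L=c$ and $\bar\nu_\ell=U_{\ell+1}^\top\nu_{\ell+1}$ for $\ell<L$, and
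define
\begin{align*}
\K&=\{\xi:\ 0\le\nu_\ell\le\bar\nu_\ell\text{ for all }\ell,\quad
\|r_j\|\le\lambda_j\text{ for all }j\},\\
\Psi(x;\xi)&=v^\top x+b_0+\sum_\ell\nu_\ell^\top(W_\ell x+b_\ell)
+\sum_h\Bigl(p_h^\top q_h-\frac{\|p_h\|^2}{2\alpha_h}\Bigr)
+\sum_jr_j^\top u_j,\\
\cG(\xi)&=v+\sum_\ell W_\ell^\top\nu_\ell+\sum_hB_h^\top p_h
+\sum_jA_j^\top r_j,\\
\Ds(x)&=\argmax_{\xi\in\K}\Psi(x;\xi).
\end{align*}
The set $\K$ is closed and convex and contains $0$. The function
$\Psi(x;\cdot)$ is concave, the readout $\cG$ is affine, and
\begin{equation}
\Psi(x+d;\xi)=\Psi(x;\xi)+\cG(\xi)^\top d .
\label{eq:shift}
\end{equation}

\begin{proposition}[Gap identity]
\label{prop:gap}
For all $x\in\R^{d_x}$ and $\xi\in\K$,
\begin{equation}
\begin{aligned}
f(x)-\Psi(x;\xi)={}&
\sum_\ell\bigl[(\bar\nu_\ell-\nu_\ell)^\top a_\ell^+
+\nu_\ell^\top a_\ell^-\bigr]\\
&+\sum_h\frac{\|p_h-\alpha_hq_h\|^2}{2\alpha_h}
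+\sum_j\bigl(\lambda_j\|u_j\|-r_j^\top u_j\bigr).
\end{aligned}
\label{eq:gap}
\end{equation}
Hence $f(x)=\max_{\xi\in\K}\Psi(x;\xi)$, and $\Ds(x)$ is the set of
$\xi\in\K$ such that
\begin{equation}
\begin{gathered}
\nu_{\ell,i}=\bar\nu_{\ell,i}\ \text{ if }a_{\ell,i}>0,\qquad
\nu_{\ell,i}=0\ \text{ if }a_{\ell,i}<0,\\
p_h=\alpha_hq_h,\qquad
r_j=\lambda_ju_j/\|u_j\|\ \text{ if }u_j\ne0 .
\end{gathered}
\label{eq:optimal}
\end{equation}
\end{proposition}

Every term on the right of \eqref{eq:gap} is nonnegative, so the value of the
dual and its solution set can both be read from this one formula. It also
shows that $f$ is convex, being a maximum of affine functions.

\subsection{Exact subdifferential readout}

The only other ingredient is the first-order condition for a quadratic
penalty.

\begin{lemma}[Linearizing a penalty]
\label{lem:penalty}
Let $\psi$ be a real concave function on a convex set $Q$, let $S$ be an affine
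map into $\R^{d_x}$, and let $M\succ0$. If $\xi$ maximizes
$\psi(\cdot)-\frac12\|S(\cdot)\|_{M^{-1}}^2$ over $Q$, then it also maximizes
$\psi(\cdot)+d^\top S(\cdot)$ over $Q$, where $d=-M^{-1}S(\xi)$.
\end{lemma}

\begin{theorem}[Exact readout; \citealp{dci2026}]
\label{thm:readout}
For all $x,d\in\R^{d_x}$,
\[
\partial f(x)=\cG\bigl(\Ds(x)\bigr),\qquad
f'(x;d)=\max_{\xi\in\Ds(x)}\cG(\xi)^\top d .
\]
The network is differentiable at $x$ exactly when $\cG(\Ds(x))$ has one
element.
\end{theorem}

The multiplier for a given $g\in\partial f(x)$ is any solution $\xi$ of
\begin{equation}
\max_{\xi\in\K}\ \Bigl\{\Psi(x;\xi)-\tfrac12\|\cG(\xi)-g\|^2\Bigr\}.
\label{eq:penalized}
\end{equation}
With $d=g-\cG(\xi)$, Lemma~\ref{lem:penalty} and \eqref{eq:shift} place $\xi$
in $\Ds(x+d)$, and the subgradient inequality then forces $d=0$. The penalty
weight stays fixed, so no sequence of multipliers has to be controlled.

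\section{Dual-Certified Inference}
\label{sec:dci}

We now treat the dual-certified inference (DCI) method of \citet{dci2026} for
problem~\eqref{eq:problem}. The method accesses the first-order structure of
the network through $\partial F(x)$, which equals $\cG(\Ds(x))+\nabla\Phi(x)$ by
Theorem~\ref{thm:readout} and the sum rule for finite convex functions
\citep[Theorem~23.8]{rockafellar1970}. Its analysis does not depend on this
form. In this section $F$ is therefore any convex function
$\R^{d_x}\to\R$. The proofs are in Appendix~\ref{app:dci}.

\subsection{Direction and certificate}

Fix $x\in\X$ and $M\succ0$. The set $\partial F(x)+N_\X(x)$ is nonempty and
convex, and it is closed because its first summand is compact and its second
is closed. Let $g^\dagger$ be its unique element of least $M^{-1}$-norm, and
put
\[
\cR_M(x)=\|g^\dagger\|_{M^{-1}},\qquad d_M(x)=-M^{-1}g^\dagger .
\]

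\begin{theorem}[Certificate and common descent; \citealp{dci2026}]
\label{thm:certificate}
The direction $d_M(x)$ lies in $T_\X(x)$ and is the unique minimizer of
$s\mapsto F'(x;s)+\frac12\|s\|_M^2$ on that cone. For all $g\in\partial F(x)$
and $z\in\X$,
\begin{gather}
g^\top d_M(x)\le F'\bigl(x;d_M(x)\bigr)\le-\cR_M(x)^2,
\label{eq:descent}\\
F(x)-F(z)\le\cR_M(x)\,\|x-z\|_M .
\label{eq:residual}
\end{gather}
Moreover, $\cR_M(x)=0$ exactly when $x$ minimizes $F$ over $\X$.
\end{theorem}

Inequality~\eqref{eq:descent} comes from Lemma~\ref{lem:penalty} with
$\psi=0$. We have added the elementary bound \eqref{eq:residual} to the
statement because it lets the convergence proof work with function values.

\subsection{Line search and safeguard}

The parameters are $\sigma\in(0,\frac12)$, $\eta,\beta\in(0,1)$, $\gamma>0$,
and an integer $J_{\max}\ge0$. The metrics may vary arbitrarily subject to
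\begin{equation}
mI\preceq M_k\preceq\overline mI,\qquad 0<m\le\overline m<\infty .
\label{eq:metric}
\end{equation}
Trial points come from a retraction $\mathsf P:\X\times\R^{d_x}\to\X$, that is,
a map with $\mathsf P(x,0)=x$ and $\mathsf P(x,td)=x+td+o(t)$ as
$t\downarrow0$ for $d\in T_\X(x)$.

DCI starts at $x_0\in\X$. At iteration $k$ it computes $\cR_k=\cR_{M_k}(x_k)$
and $d_k=d_{M_k}(x_k)$. As in the original convergence theorem, the stopping
tolerance is zero, so the method stops when $\cR_k=0$. Otherwise it tries
$t=1,\beta,\dots,\beta^{J_{\max}}$ in turn, and takes as $x_{k+1}$ the first
point $z=\mathsf P(x_k,td_k)$ with
\begin{equation}
F'(x_k;z-x_k)\le-\eta t\cR_k^2,\qquad
F(z)\le F(x_k)+\sigma F'(x_k;z-x_k).
\label{eq:armijo}
\end{equation}
If every trial fails, it takes the exact proximal step
\begin{equation}
x_{k+1}=\argmin_{z\in\X}
\Bigl\{F(z)+\frac1{2\gamma}\|z-x_k\|_{M_k}^2\Bigr\}.
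\label{eq:prox}
\end{equation}
This point is well defined: the objective is continuous and strictly convex,
and it is coercive because $F$ has an affine minorant.

\subsection{Convergence}

\begin{theorem}[Global and local convergence]
\label{thm:convergence}
Suppose that $\mathcal L_0=\{x\in\X:F(x)\le F(x_0)\}$ is compact. Put
$F^\star=\min_\X F$ and
\[
D=\sqrt{\overline m}\,\operatorname{diam}\mathcal L_0,\qquad
\kappa=\sigma\eta\beta^{J_{\max}},\qquad
\Gamma=D^2\max\Bigl\{\frac1{4\kappa},\frac1{2\gamma}\Bigr\}.
\]

\emph{Global convergence.}
The values $F(x_k)$ are nonincreasing. If DCI stops, it stops at a minimizer.
Otherwise
\begin{equation}
F(x_k)-F^\star\le\frac{4\Gamma}{k+2}\qquad(k\ge1),
\label{eq:rate}
\end{equation}
all accumulation points of $(x_k)$ are minimizers, and $x_k\to x^\star$
whenever the minimizer $x^\star$ is unique.

\emph{Local quadratic convergence.}
Suppose further that the minimizer $x^\star$ is unique and that there is an
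open ball $\mathbb B\subseteq\X$ centered at $x^\star$ such that
\begin{itemize}
\item[(i)] $F$ is twice continuously differentiable on $\mathbb B$, with
$\Lambda$-Lipschitz Hessian for some $\Lambda>0$;
\item[(ii)] $\mathsf P(x,s)=x+s$ whenever $x,x+s\in\mathbb B$;
\item[(iii)] $M_k=\nabla^2F(x_k)$ whenever $x_k\in\mathbb B$.
\end{itemize}
Then, in an infinite run and for all large $k$, the trial $t=1$ is accepted
and
\[
\|x_{k+1}-x^\star\|\le\frac{\Lambda}{2m}\|x_k-x^\star\|^2 .
\]
\end{theorem}

This contains Theorem~9 of \citet{dci2026}, whose local hypotheses give
(i)--(iii) on a small enough ball. That theorem asserts $F(x_k)\to F^\star$
without a rate. It also assumes that no preactivation and no positively
weighted norm residual vanishes at $x^\star$, which is unnecessary once (i)
holds.

The global statement follows from a single recursion for
$\Delta_k=F(x_k)-F^\star$. Whichever kind of step is taken,
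\begin{equation}
\Delta_{k+1}\le(1-\tau)\Delta_k+\Gamma\tau^2
\qquad\text{for all }\tau\in[0,1].
\label{eq:recursion}
\end{equation}
The choice $\tau=0$ gives monotonicity, and $\tau=2/(k+2)$ gives
\eqref{eq:rate}.

\section{Comparison of Proofs}
\label{sec:comparison}

\subsection{Which Steps of the Original Proof Disappear?}

Table~\ref{tab:comparison} lists the tools used at each stage, apart from the
common background (F1) and (F2).

\begin{table}[ht]
\centering
\caption{\textbf{Ingredients of the two proofs.}}
\label{tab:comparison}
\small
\begin{tabular}{@{}p{0.21\linewidth}p{0.45\linewidth}p{0.26\linewidth}@{}}
\toprule
Claim & \citet{dci2026} & This paper\\
\midrule
Dual value and solution set &
Conic lift, layerwise minimality, linear-programming strong duality,
conjugate formulas, complementary slackness &
Identity~\eqref{eq:gap}\\[1mm]
Every subgradient is a readout &
Local truncation of $p$, Danskin's theorem, compactness and convexity of
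$\Ds(x)$, identification of a convex set by its support function &
Problem~\eqref{eq:penalized} and Lemma~\ref{lem:penalty}\\[1mm]
Certificate &
Constrained Fermat rule, projection inequality &
Lemma~\ref{lem:penalty}, Cauchy--Schwarz\\[1mm]
Global convergence &
Proximal optimality condition, closed graph of $\partial F+N_\X$,
summability and subsequences in two cases &
Recursion~\eqref{eq:recursion}\\[1mm]
Local rate & Newton estimate & Newton estimate\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Would a Textbook Rule Be Simpler?}

There are three standard routes to the identity $\partial f(x)=\cG(\Ds(x))$.
Each is brief only when its main step is quoted.

The first is the formula for the subdifferential of a supremum
\citep{valadier1969,hul2001}. Its usual proof extracts limits of maximizers at
nearby inputs and then separates convex sets. Its compactness hypothesis also
requires the unbounded multipliers $p$ to be truncated or treated separately.

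The second applies the sum, maximum, and chain rules through the layers
\citep{hul2001,mn2015}. These rules are themselves proved by separation, and a
description such as \eqref{eq:optimal} is still needed to match the outcome
with $\Ds(x)$.

The third exchanges the infimum and the maximum in
$\inf_d\max_\xi\{\Psi(x+d;\xi)-g^\top d\}$, by a minimax theorem
\citep{sion1958} or by biconjugation. That exchange, with attainment, is a
restatement of the inclusion to be proved.

Lemma~\ref{lem:penalty}, by comparison, is the same short computation that
proves the projection inequality, which is usually the first step toward a
separation theorem. Applied to \eqref{eq:penalized}, it gives the multiplier
at once.

\section{Conclusion and Discussion}

Exact readout for SOC-ICNNs follows from an explicit duality gap and one
penalized maximization, and global convergence of DCI follows from one
recursion. The architecture matters only for the dual representation and for
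attainment in \eqref{eq:penalized}. The argument therefore applies to any
finite maximum over a convex multiplier set that satisfies \eqref{eq:shift}
with $\Psi(x;\cdot)$ concave and $\cG$ affine, provided the penalized problem
has a solution. The bound \eqref{eq:rate} counts outer iterations of the exact
method and does not measure the cost of a proximal step.

\section*{AI Use Statement}
This paper, including its proofs, was written by an AI system. The proofs have
not been checked in a proof assistant.

\begin{thebibliography}{99}

\bibitem[Amos et~al.(2017)]{amos2017}
B.~Amos, L.~Xu, and J.~Z. Kolter.
Input convex neural networks.
In \emph{International Conference on Machine Learning}, 2017.

\bibitem[Brezis(1973)]{brezis1973}
H.~Brezis.
\emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les
espaces de Hilbert}. North-Holland, 1973.

\bibitem[Correa et~al.(2017)]{correa2017}
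R.~Correa, A.~Hantoute, and M.~A. L\'opez.
Valadier-like formulas for the supremum function II: The compactly indexed
case. arXiv:1707.03774, 2017.

\bibitem[Danskin(1966)]{danskin1966}
J.~M. Danskin.
The theory of max-min, with applications.
\emph{SIAM Journal on Applied Mathematics}, 14(4):641--664, 1966.

\bibitem[Hiriart-Urruty and Lemar\'echal(2001)]{hul2001}
J.-B. Hiriart-Urruty and C.~Lemar\'echal.
\emph{Fundamentals of Convex Analysis}. Springer, 2001.

\bibitem[Jaggi(2013)]{jaggi2013}
M.~Jaggi.
Revisiting Frank--Wolfe: Projection-free sparse convex optimization.
In \emph{International Conference on Machine Learning}, 2013.

\bibitem[Liu et~al.(2026a)]{soc2026}
K.~Liu, J.~Hu, and W.~Peng.
SOC-ICNN: From polyhedral to conic geometry for learning convex surrogate
functions. arXiv:2604.22355, 2026.

\bibitem[Liu et~al.(2026b)]{dci2026}
K.~Liu, J.~Hu, and W.~Peng.
Dual certified white-box inference for input convex neural networks.
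arXiv:2605.04722, 2026.

\bibitem[Minty(1962)]{minty1962}
G.~J. Minty.
Monotone (nonlinear) operators in Hilbert space.
\emph{Duke Mathematical Journal}, 29:341--346, 1962.

\bibitem[Mordukhovich and Nam(2015)]{mn2015}
B.~Mordukhovich and N.~M. Nam.
Geometric approach to subdifferential calculus.
arXiv:1504.06004, 2015.

\bibitem[Moreau(1965)]{moreau1965}
J.-J. Moreau.
Proximit\'e et dualit\'e dans un espace hilbertien.
\emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 93:273--299, 1965.

\bibitem[Nesterov(2013)]{nesterov2013}
Yu.~Nesterov.
Gradient methods for minimizing composite functions.
\emph{Mathematical Programming}, 140:125--161, 2013.

\bibitem[Nocedal and Wright(2006)]{nocedal2006}
J.~Nocedal and S.~J. Wright.
\emph{Numerical Optimization}. Springer, second edition, 2006.

\bibitem[Rockafellar(1970)]{rockafellar1970}
R.~T. Rockafellar.
\emph{Convex Analysis}. Princeton University Press, 1970.

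\bibitem[Rockafellar(1976)]{rockafellar1976}
R.~T. Rockafellar.
Monotone operators and the proximal point algorithm.
\emph{SIAM Journal on Control and Optimization}, 14(5):877--898, 1976.

\bibitem[Sion(1958)]{sion1958}
M.~Sion.
On general minimax theorems.
\emph{Pacific Journal of Mathematics}, 8:171--176, 1958.

\bibitem[Valadier(1969)]{valadier1969}
M.~Valadier.
Sous-diff\'erentiels d'une borne sup\'erieure et d'une somme continue de
fonctions convexes.
\emph{Comptes Rendus de l'Acad\'emie des Sciences de Paris}, 268:39--42, 1969.

\bibitem[Wong and Kolter(2018)]{wong2018}
E.~Wong and J.~Z. Kolter.
Provable defenses against adversarial examples via the convex outer
adversarial polytope.
In \emph{International Conference on Machine Learning}, 2018.

\end{thebibliography}

\appendix

\section{Related Work}
\label{app:related}

\paragraph{Convex networks and their duals.}
\citet{amos2017} introduced input convex networks and noted their link with
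linear programming. \citet{soc2026} added the quadratic and norm modules,
derived the chain of multiplier bounds for the ReLU layers, and expressed
subgradients of the ReLU part through feasible multipliers. The closest work
is \citet{dci2026}. The objects $\Psi$, $\cG$, and $\Ds$, the conditions
\eqref{eq:optimal}, the DCI method, and the three theorems reproved here all
come from that paper. Building dual feasible points by a backward pass is also
familiar in network verification \citep{wong2018}. Identity~\eqref{eq:gap} is
the usual expression of a duality gap as a sum of complementarity terms,
written out for this model.

\paragraph{Subgradients of maxima and resolvents.}
Once the dual representation is known, Theorem~\ref{thm:readout} falls within
the theory of \citet{danskin1966} and \citet{valadier1969}; see
\citet{correa2017} for much more general formulas. Our proof follows another
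classical line. A monotone operator $T$ with $I+T$ surjective has no proper
monotone extension, which is the easy half of the theorem of
\citet{minty1962}. A candidate $T\subseteq\partial f$ can thus be identified
with $\partial f$ by solving a resolvent equation \citep{brezis1973}.
Problem~\eqref{eq:penalized} solves this equation for $T=\cG\circ\Ds$. Up to a
constant, it is the dual of the proximal problem for $f$ at $x+g$ in the sense
of \citet{moreau1965}, written in the multipliers. We claim no novelty for
this principle. Our contribution is its use, together with \eqref{eq:gap}, to
prove the readout formula from the definitions.

\paragraph{Rates for descent and proximal methods.}
The safeguard is a metric form of the proximal point step
\citep{rockafellar1976}. Testing a proximal subproblem on the segment from the
iterate to a minimizer is a standard device, used for example by
\citet{nesterov2013}. The solution of \eqref{eq:recursion} with
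$\tau=2/(k+2)$ is taken from the analysis of the Frank--Wolfe method
\citep{jaggi2013}. The local argument is the classical one for Newton's method
\citep{nocedal2006}, as it is in \citet{dci2026}.

\section{Proofs for the First-Order Geometry}
\label{app:geometry}

\subsection{The gap identity}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Substitute $W_\ell x+b_\ell=a_\ell-U_\ell z_{\ell-1}$ and shift the index,
using $z_0=0$:
\[
c^\top z_L-\sum_\ell\nu_\ell^\top(W_\ell x+b_\ell)
=\sum_\ell\bigl(\bar\nu_\ell^\top z_\ell-\nu_\ell^\top a_\ell\bigr).
\]
Since $z_\ell=a_\ell^+$ and $a_\ell=a_\ell^+-a_\ell^-$, this is the first sum
in \eqref{eq:gap}. The second sum comes from completing squares, and the third
is the difference of the norm terms.

For $\xi\in\K$ every term is nonnegative, by Cauchy--Schwarz in the last sum,
and all terms vanish exactly when \eqref{eq:optimal} holds. These conditions
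can be met in $\K$. For $\ell=L,\dots,1$, set $\nu_{\ell,i}=\bar\nu_{\ell,i}$
if $a_{\ell,i}>0$ and $\nu_{\ell,i}=0$ otherwise. Each $\bar\nu_\ell$ is then
nonnegative because $c$ and the matrices $U_\ell$ are. Take $p_h$ and $r_j$
from \eqref{eq:optimal}, with $r_j=0$ if $u_j=0$.
\end{proof}

\subsection{Linearizing the penalty}

\begin{proof}[Proof of Lemma~\ref{lem:penalty}]
Let $\xi'\in Q$ and $w=S(\xi')-S(\xi)$. Compare $\xi$ with $\xi+t(\xi'-\xi)$
for $0<t\le1$. Concavity of $\psi$ and expansion of the square give
\[
0\ge t\bigl[\psi(\xi')-\psi(\xi)+d^\top w\bigr]
-\frac{t^2}{2}\|w\|_{M^{-1}}^2 .
\]
Dividing by $t$ and letting $t\downarrow0$ shows that the bracket is
nonpositive.
\end{proof}

\subsection{Exact readout}

\begin{proof}[Proof of Theorem~\ref{thm:readout}]
If $\xi\in\Ds(x)$, then $f(x+d)\ge\Psi(x+d;\xi)=f(x)+\cG(\xi)^\top d$ for all
$d$, so $\cG(\xi)\in\partial f(x)$.

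Conversely, let $g\in\partial f(x)$. Problem~\eqref{eq:penalized} has a
solution $\xi$, because its objective is continuous and has compact superlevel
sets in $\K$. Indeed, the constraints bound $r$ and, successively,
$\nu_L,\dots,\nu_1$, while by \eqref{eq:gap} the objective is at most
$f(x)-\sum_h\|p_h-\alpha_hq_h\|^2/(2\alpha_h)$.

Put $d=g-\cG(\xi)$. By Lemma~\ref{lem:penalty} with $S=\cG-g$ and $M=I$, the
point $\xi$ maximizes $\Psi(x;\cdot)+d^\top\cG(\cdot)=\Psi(x+d;\cdot)$ over
$\K$. Therefore
\[
f(x)+g^\top d\ \le\ f(x+d)\ =\ \Psi(x;\xi)+\cG(\xi)^\top d
\ \le\ f(x)+\cG(\xi)^\top d .
\]
The two ends give $\|d\|^2\le0$. Hence $d=0$, so $\cG(\xi)=g$ and
$\xi\in\Ds(x)$.

This proves $\partial f(x)=\cG(\Ds(x))$. Substituting it in (F1) gives the
statements on directional derivatives and differentiability.
\end{proof}

\section{Proofs for Dual-Certified Inference}
\label{app:dci}

\subsection{Certificate and common descent}

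\begin{proof}[Proof of Theorem~\ref{thm:certificate}]
Write $d=d_M(x)$ and $\cR=\cR_M(x)$. Apply Lemma~\ref{lem:penalty} on
$Q=\partial F(x)+N_\X(x)$, with $\psi=0$ and $S$ the identity:
\[
(g+n)^\top d\le(g^\dagger)^\top d=-\cR^2
\qquad\text{for all }g\in\partial F(x),\ n\in N_\X(x).
\]
Taking $n=0$ and using (F1) gives \eqref{eq:descent}. Replacing $n$ by $tn$
and letting $t\to\infty$ gives $n^\top d\le0$, so $d\in T_\X(x)$ by (F2).

Now write $g^\dagger=g_0+n_0$ with $g_0\in\partial F(x)$ and
$n_0\in N_\X(x)$. For $s\in T_\X(x)$ we have
$g_0^\top s\ge(g^\dagger)^\top s$. With $s=z-x$, this yields
\[
F(z)-F(x)\ge(g^\dagger)^\top(z-x)\ge-\cR\,\|z-x\|_M ,
\]
which is \eqref{eq:residual}. For general $s\in T_\X(x)$ it yields
\[
F'(x;s)+\tfrac12\|s\|_M^2\ge(g^\dagger)^\top s+\tfrac12\|s\|_M^2
=\tfrac12\|s-d\|_M^2-\tfrac12\cR^2 .
\]
At $s=d$ the left side is at most $-\frac12\cR^2$ by \eqref{eq:descent}, so
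$d$ is the unique minimizer.

If $\cR=0$, then $x$ is optimal by \eqref{eq:residual}. If $x$ is optimal,
then $F'(x;z-x)\ge0$ for all $z\in\X$. By (F1), $F'(x;\cdot)$ is continuous
and positively homogeneous, so it is nonnegative on $T_\X(x)$. Then
\eqref{eq:descent} forces $\cR=0$.
\end{proof}

\subsection{Global convergence}

\begin{proof}[Proof of the global part of Theorem~\ref{thm:convergence}]
Since $F$ is continuous and $\mathcal L_0$ is compact, there is a minimizer
$x^\star\in\mathcal L_0$. If DCI stops, Theorem~\ref{thm:certificate} shows
that the current point is optimal. Suppose that a step is taken from
$x_k\in\mathcal L_0$. Then $\|x_k-x^\star\|_{M_k}\le D$. Fix $\tau\in[0,1]$.

For an accepted trial, \eqref{eq:armijo} and $t\ge\beta^{J_{\max}}$ give
$\Delta_{k+1}\le\Delta_k-\kappa\cR_k^2$, while \eqref{eq:residual} gives
\[
\tau\Delta_k\le\tau D\cR_k\le\kappa\cR_k^2+\frac{\tau^2D^2}{4\kappa}.
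\]
Adding these inequalities proves \eqref{eq:recursion}. For a proximal step,
compare $x_{k+1}$ in \eqref{eq:prox} with $x_k+\tau(x^\star-x_k)\in\X$.
Convexity gives
\[
\Delta_{k+1}\le(1-\tau)\Delta_k+\frac{\tau^2D^2}{2\gamma},
\]
and \eqref{eq:recursion} holds again.

With $\tau=0$ we obtain $F(x_{k+1})\le F(x_k)$, so by induction every iterate
lies in $\mathcal L_0$. With $\tau=1$ we obtain $\Delta_1\le\Gamma$, which
implies \eqref{eq:rate} for $k=1$. If \eqref{eq:rate} holds for $k$, then
$\tau=2/(k+2)$ gives
\[
\Delta_{k+1}\le\frac{4\Gamma(k+1)}{(k+2)^2}\le\frac{4\Gamma}{k+3}.
\]
Thus $F(x_k)\to F^\star$, and by continuity every accumulation point is a
minimizer. If the minimizer is unique, the sequence lies in a compact set and
has only one accumulation point, so it converges to that point.
\end{proof}

\subsection{Local quadratic convergence}

\begin{proof}[Proof of the local part of Theorem~\ref{thm:convergence}]
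By the global part, $x_k\to x^\star$, so $x_k\in\mathbb B$ for large $k$. For
these $k$ the normal cone is $\{0\}$ and
$\partial F(x_k)=\{\nabla F(x_k)\}$. Hence
\[
M_kd_k=-\nabla F(x_k),\qquad
\cR_k^2=-\nabla F(x_k)^\top d_k=d_k^\top M_kd_k\ge m\|d_k\|^2 .
\]
Since $\nabla F(x^\star)=0$ and $M_k=\nabla^2F(x_k)\succeq mI$, Taylor's
estimate for the gradient gives
\begin{equation}
\begin{aligned}
m\|x_k+d_k-x^\star\|
&\le\bigl\|\nabla F(x^\star)-\nabla F(x_k)-M_k(x^\star-x_k)\bigr\|\\
&\le\frac\Lambda2\|x_k-x^\star\|^2 .
\end{aligned}
\label{eq:newton}
\end{equation}
In particular $x_k+d_k\to x^\star$ and $d_k\to0$, so by (ii) the first trial
point is eventually $x_k+d_k$. It passes the first test in \eqref{eq:armijo}
because $F'(x_k;d_k)=-\cR_k^2$ and $\eta<1$. Taylor's estimate for $F$ gives
\[
F(x_k+d_k)-F(x_k)\le-\frac12\cR_k^2+\frac\Lambda6\|d_k\|^3
\le-\Bigl(\frac12-\frac{\Lambda\|d_k\|}{6m}\Bigr)\cR_k^2 .
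\]
As $\sigma<\frac12$, the second test also holds for large $k$. Then
$x_{k+1}=x_k+d_k$, and \eqref{eq:newton} is the claimed bound.
\end{proof}

\end{document}
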